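# Continuum-armed Bandit Optimization with Batch Pairwise Comparisons: The Minimax Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit maximization of a function of $d$ variables whose partial derivatives up to order $k$ are bounded by $M$. The only feedback is a possibly biased comparison of two actions, with error of order $\sqrt{\gamma/n}$ after $n$ periods. Chang, Chen, Wang and Zeng (2025) obtained regret $T^{(k+d)/(2k+d)}$ times at least $d^{3k-3}\ln^4T$. We determine the minimax regret up to a factor that depends on $k$ alone. On the unit cube, for $\gamma\ge M^2$ and all $d$ and $T$, it is
$$\min\Big\{MT,\ d^{\max\{1,k/2\}}\,M^{\frac d{2k+d}}\,\gamma^{\frac k{2k+d}}\,T^{\frac{k+d}{2k+d}}\Big\}.$$
On any convex body, for any $\gamma>0$ and all large $T$, the same formula holds with $\gamma$ multiplied by the volume of the body. The main tool is a sampling inequality on semialgebraic sets, which lets the algorithm learn the objective at the optimal cost in $d$ while querying almost only near-optimal actions.

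## 1 Introduction

In a continuum-armed bandit problem, a decision-maker maximizes an unknown function $f$ on a subset of $[0,1]^d$ over $T$ periods and pays for every suboptimal action. Chang, Chen, Wang and Zeng (2025), henceforth CCWZ, proposed a version in which values of $f$ are never seen. A pair of actions is held for a chosen number of periods, after which an estimate of the difference of their values is returned. The estimate may be biased, so averaging short comparisons cannot replace a long one.

The model comes from joint pricing and inventory control with censored demand. Lost sales hide the profit, but the profits at two price vectors can still be compared (Chen, Wang and Zhou 2024). There $d$ is the number of products.

The main theorem of CCWZ (their Theorem 1) bounds the regret for $k$-smooth objectives, with high probability, by
$$\overline C\,\big(M^2\nu^2+\nu^3+M\nu^2\sqrt{\gamma_1+\gamma_2\ln T}\big)\,T^{\frac{k+d}{2k+d}}\ln^4T,\qquad \nu=\binom{k+d-1}{d}.$$
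Here $\gamma_1,\gamma_2$ describe the oracle and $\overline C$ is polynomial in $d$. For fixed $k$ we have $\nu\asymp d^{k-1}$. Including the Taylor constant $(d+k)^k$ used in their proof, the dimension factor is $d^{4k-3}$.

The exponent of $T$ in this bound is optimal. We determine the correct order of the factor in front of it. This factor matters, because losing $d^a$ in the regret multiplies the horizon needed for a given average regret by more than $d^{ad/k}$.

### 1.1 Our contributions

- **Upper bound.** For $k\ge2$ we reduce the dimension factor from $d^{4k-3}$ to $d^{k/2}$ (Theorem 1). For example, $d^{13}$ becomes $d^2$ when $k=4$. The expected regret has no logarithmic factor. With probability $1-T^{-2}$, only the factor $(\ln T)^{k/(2k+d)}$ is added.
- **Lower bound.** We prove a matching bound in $d$, $T$, $M$, the noise level and the volume of the feasible set (Theorem 2).
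- **Technique.** For $k\ge3$ the near-optimal actions may form a thin curved set, and a grid around that set is too expensive to play. We prove that, outside a set of codimension $k+1$, a semialgebraic set of low complexity can be sampled from within as efficiently as a cube (Lemma 2). The exceptions are rare enough to be handled with worse actions from earlier phases (Lemma 3).

The results concern regret only. We make no claim about running time.

### 1.2 Related works

**Table 1.** Factor multiplying $T^{(k+d)/(2k+d)}$ on the cube, for fixed $k\ge2$, $M$ and noise level.

| | Feedback | Upper bound | Lower bound |
|---|---|---|---|
| Wang, Balakrishnan and Singh (2019) | unbiased values | simple regret only | unspecified $c(d)$ |
| Liu, Wang and Singh (2021) | unbiased values | $\mathrm{poly}(d,\ln T)$ | from the first row |
| CCWZ (2025) | biased comparisons | $\tilde O(d^{4k-3})$ | from the first row |
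| **This paper** | biased comparisons | $O(d^{k/2})$ | $\Omega(d^{k/2})$ |

**Continuum-armed and dueling bandits.** Kleinberg (2004) and Bubeck, Munos, Stoltz and Szepesvári (2011) treat smoothness of order at most one. In that range, running the MOSS policy of Audibert and Bubeck (2009) on a grid avoids logarithms; see Hadiji (2019). Liu et al. (2021) handle higher smoothness with a misspecified linear bandit in each cell, and CCWZ carry this approach over to comparisons. Kumagai (2017) and Sharma et al. (2026) study convex and Lipschitz dueling bandits with one binary outcome per period.

Paquier et al. (2026) prove the simple-regret rate $(\ln T/T)^{k/(2k+d)}$ under passive sampling, and state a matching lower bound for sequential strategies. That lower bound is incompatible with our Theorem 1. For $k=1$ it is equally incompatible with the MOSS bound just mentioned. We do not use it.

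**High-dimensional recovery.** The closest work on the role of $d$ is by Krieg (2019). For even $k$, he shows that recovering or maximizing a function on the cube from noiseless values takes $(\Theta(\sqrt d)\,\varepsilon^{-1/k})^d$ queries. The factor $d^{k/2}$, the coordinatewise rounding in Lemma EC.2 and the radial bump in Theorem 2 all come from that paper. In his problem every query has the same cost. In ours a query costs its suboptimality, which is the difficulty that Lemmas 2 and 3 address.

**Other borrowed tools.** We also use the following known ideas.

- The Fekete power argument (Bloom et al. 2012, Altschuler and Parrilo 2021).
- Barycentric spanners (Awerbuch and Kleinberg 2008).
- Bernstein inequalities for algebraic functions (Roytvarf and Yomdin 1997).
- Vitushkin's covering argument, and dimension reduction in the style of Yomdin's parametrizations (see Yomdin and Comte 2004).
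- Confidence levels that loosen in later phases (Auer and Ortner 2010).
- Knockout tournaments whose matches lengthen (Feige et al. 1994, Falahatgar et al. 2017). Holding a tournament among cells follows Chen et al. (2024) and CCWZ.

## 2 Problem formulation and assumptions

Throughout, $C$, $c$ and $K$ denote positive constants that depend **only on $k$**. The values of $C$ and $c$ may change from line to line.

### 2.1 The pairwise comparison oracle

**Definition 1 (CCWZ).** An oracle is *$(\gamma_1,\gamma_2)$-consistent* if a call $\mathcal O(n,x,x')$ uses $n\ge1$ periods and returns $f(x')-f(x)+e$, where, conditionally on the past,
$$\Pr\Big[|e|>\sqrt{(\gamma_1+\gamma_2\ln(1/\delta))/n}\Big]\le\delta\qquad\text{for all }\delta\in(0,1).$$

Put $\gamma=\gamma_1+\gamma_2>0$. Integrating the tail gives $\mathbb E[e^2\mid\text{past}]\le\gamma/n$.

### 2.2 Function class and domain

The domain $\mathcal X\subseteq[0,1]^d$ is convex and compact with nonempty interior. The class $\Sigma_d(k,M)$ consists of the functions in $\mathcal C^k(\mathcal X)$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M$.

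For $u\in\mathcal C^k(\mathcal X)$ let $|u|_k=\max_{|\alpha|=k}\sup|\partial^\alpha u|$. The Taylor polynomial $q$ of degree $k-1$ of $u$ at $x_0$ satisfies
$$|\partial^\alpha(u-q)(x)|\le|u|_k\,\|x-x_0\|_1^{k-|\alpha|},\qquad|\alpha|\le k.\tag{1}$$

As in CCWZ, a known convex compact set $\mathcal Z\subseteq\mathcal X$ contains a maximizer $x^*$ of $f$, and a penalty $\psi\ge0$ vanishes on $\mathcal Z$. We write
$$V=\mathrm{vol}(\mathcal Z),\qquad \Delta(x)=f(x^*)-f(x),\qquad \kappa=\begin{cases}d,&k=1,\\ \sqrt d,&k\ge2.\end{cases}$$
CCWZ also assume that $x^*$ is an interior point of $\mathcal X$. Our upper bound does not need this, and the instances in our lower bound satisfy it.

### 2.3 Admissible policies and regret

A policy knows $k,M,\gamma_1,\gamma_2$ and $T$. It chooses calls $(n_\tau,x_\tau,x'_\tau)$ on the basis of earlier outputs, with $\sum_\tau n_\tau=T$. Its regret is
$$R_T=\sum_\tau n_\tau\big(\Delta(x_\tau)+\Delta(x'_\tau)\big)+T\,\psi\Big(\frac1{2T}\sum_\tau n_\tau(x_\tau+x'_\tau)\Big).$$
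Our algorithm plays only in $\mathcal Z$, so its penalty is zero.

## 3 Algorithm for smooth functions

The algorithm works on the tree of closed dyadic cubes. A cube of depth $\ell$ has side $2^{-\ell}$ and target accuracy $\varepsilon_\ell=M2^{-k\ell}$. We write $\varepsilon_B$ for the accuracy at the depth of a cube $B$, and we count $B$ among its own ancestors.

Each cube keeps a set of actions that may still be optimal. Sections 3.1–3.3 explain where to query in order to learn $f$ on these sets. Section 3.4 gives the algorithm. All proofs are in the supplementary material.

### 3.1 Designs on arbitrary sets

**Definition 2.** A finite set $D\subseteq\mathcal Z$ is an *$r$-design* for $A\subseteq\mathcal Z$ if
$$\sup_A|u|\le K\big(\max_D|u|+|u|_k\,r^k\big)\qquad\text{for all }u\in\mathcal C^k(\mathcal X).$$
The constant $K$ is fixed large enough for Lemmas 1–3 to hold.

This inequality allows arbitrary errors at the points of $D$, so bias in the oracle causes no difficulty.

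**Lemma 1.** *Every nonempty compact $A\subseteq\mathcal Z$ contained in a cube of side $r$ has an $r$-design $D\subseteq A$ with $|D|\le(Cd)^d$.*

Lemma 1 alone leads to the dimension factor $d^k$. This is the limit of uniform approximation on cells by polynomials of degree less than $k$. Indeed, let $f(x)=M\cos(x_1+\dots+x_d-k\pi/2)$ and $dh\le1$. A $k$-th finite difference along the diagonal shows that every such polynomial has error at least $cM(dh)^k$ on $[0,h]^d$.

### 3.2 Designs on semialgebraic sets

We call a quantity *bounded* if it is at most $C$, and we say *few* for at most $(2d)^C$. A set is *tame* if it is a Boolean combination of sign conditions on few real polynomials of bounded degree. The coefficients are unrestricted.

Constants in statements about tame sets depend on the two bounds in this definition. We apply such statements a bounded number of times in succession, so all constants depend on $k$ only.

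**Lemma 2.** *Let $k\ge2$, let $B\subseteq\mathcal Z$ be a cube of depth $i\le\ell$, and let $S\subseteq B$ be tame. Call a cube $Q\subseteq B$ of depth $\ell$ that meets $S$ exceptional if $S\cap Q$ has no $2^{-\ell}$-design $D\subseteq S$ with $|D|\le(C\sqrt d)^d$. Then:*

1. *no cube contained in $S$ is exceptional;*
2. *at most $C^d\,2^{(d-k-1)(\ell-i)}$ cubes are exceptional.*

Thus $d$ improves to $\sqrt d$ however thin or singular $S$ is, except on a fraction $C^d2^{-(k+1)(\ell-i)}$ of the cubes.

### 3.3 Designs with low regret

A *nested family* assigns to each cube $B$ of depth at most $\ell$ a compact set $A_B\subseteq B\cap\mathcal Z$, with $A_{B'}\subseteq A_B$ whenever $B'\subseteq B$. Let $\bar\Delta_B=\max_{A_B}\Delta$, and let $\bar\Delta_B=0$ if $A_B$ is empty.

**Lemma 3.** *For each $\ell$ there are weights $w_B\ge0$, depending only on $\mathcal Z$, $k$ and $\ell$, with the following property. For every nested family, the nonempty sets $A_Q$ of depth $\ell$ have $2^{-\ell}$-designs $D_Q$ with $|D_Q|\le m:=(Cd)^d$ such that, for all $f\in\Sigma_d(k,M)$,*
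$$\sum_Q\sum_{x\in D_Q}\Delta(x)\le\sum_Bw_B(\bar\Delta_B+\varepsilon_B).\tag{2}$$
*The number $N_\ell=\sum_Bw_B\varepsilon_B/\varepsilon_\ell$ is at least $\sum_Q|D_Q|$, and at least the number of depth-$\ell$ cubes that meet $\mathcal Z$. Moreover:*

1. *$N_\ell\le(Cd\,2^\ell)^d$ always;*
2. *$N_\ell\le V(C\kappa2^\ell)^d$ for all $\ell$ if $\mathcal Z=[0,1]^d$, and for all $\ell\ge\ell_0(\mathcal Z,k)$ if $V>0$.*

The proof encloses each $A_B$ in a tame set on which the gap is of order $\bar\Delta_B+\varepsilon_B$. A cube takes its design from the nearest ancestor for which it is not exceptional. Going up $s$ generations multiplies the gap by about $2^{ks}$, but only a fraction of about $2^{-(k+1)s}$ of the cubes must go that far. Factors $C^d$ are harmless, because a constant change in the final cell width absorbs them.

### 3.4 Main algorithm: local elimination with a tournament anchor

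**Algorithm 1.** The input is an integer $L\ge0$. Set $A_{[0,1]^d}=\mathcal Z$ and choose any anchor $a_0\in\mathcal Z$. For each phase $\ell=0,\dots,L$, let
$$\delta_\ell=2^{-(2k+1)(L+1-\ell)},\qquad n_\ell=\big\lceil4\big(\gamma_1+\gamma_2\ln(m/\delta_\ell)\big)/\varepsilon_\ell^2\big\rceil .$$
Carry out Steps 1–3 for each cube $Q$ of depth $\ell$ with $A_Q\ne\emptyset$, and then Step 4. Children of the other cubes receive the empty set.

1. **Compare.** Take $D_Q$ from Lemma 3. For each $x\in D_Q$, call $\mathcal O(n_\ell,x,a_\ell)$. Let $y(x)$ be the output rounded to the nearest multiple of $\varepsilon_\ell$.
2. **Fit.** Choose $g_Q\in\mathcal C^k(\mathcal X)$ with $|g_Q|_k\le M$ and $\max_{D_Q}|g_Q-y|\le\varepsilon_\ell$. If there is none, set $g_Q=0$.
3. **Nominate and prune.** Nominate a minimizer of $g_Q$ on $A_Q$. For each child $Q'$ of $Q$, set $A_{Q'}=\{x\in A_Q\cap Q':g_Q(x)\le4K\varepsilon_\ell\}$.
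4. **Tournament.** Use a fixed knockout bracket with one slot for $a_\ell$ and one for the nominee of each depth-$\ell$ cube meeting $\mathcal Z$, padded to the next power of two. Empty slots give byes. In round $t\ge1$, the action $x'$ beats $x$ if $\mathcal O(\lceil t^4\gamma/\varepsilon_\ell^2\rceil,x,x')\ge0$, and loses otherwise. The winner of the bracket is $a_{\ell+1}$.

After phase $L$, play $(a_{L+1},a_{L+1})$. Stop as soon as $T$ periods have been used.

Because of the rounding, the algorithm's choices depend on only countably many possible histories, so they are measurable. In the analysis we let all phases run to completion, and answer exactly any call that ends after period $T$. This can only increase the regret.

**Lemma 4.** *We have $\mathbb E\,\Delta(a_\ell)^2\le C\varepsilon_\ell^2$ for $\ell\le L+1$, and $\mathbb E\,\bar\Delta_B^2\le C\varepsilon_B^2$ for every cube $B$ of depth at most $L$.*

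The lemma uses no union bound over cubes, which is why the expected regret has no logarithm. To state the main result, define
$$\mathcal R_T(\lambda,\mu)=\min\Big\{MT,\ \lambda^kM^{\frac d{2k+d}}(\mu\gamma)^{\frac k{2k+d}}T^{\frac{k+d}{2k+d}}\Big\}.$$

**Theorem 1.** *Let $\mathcal R$ be*

- *(a) $\mathcal R_T(\kappa,1)$, if $\mathcal Z=[0,1]^d$ and $T\ge1$ is arbitrary; or*
- *(b) $\mathcal R_T(\kappa,V)$, if $V>0$ and $M^2T/\gamma$ exceeds a threshold depending on $\mathcal Z$ and $k$; or*
- *(c) $\mathcal R_T(d,1)$, with $\mathcal Z$ and $T$ arbitrary.*

*In each case there is a choice of $L$ such that, for every $f\in\Sigma_d(k,M)$ and every $(\gamma_1,\gamma_2)$-consistent oracle, Algorithm 1 satisfies*
$$\mathbb E R_T\le C\,\mathcal R\,\Big(1+\frac{M\mathcal R}{\gamma T}\Big).\tag{3}$$
*If the algorithm is run with parameters $(\gamma,0)$, then $R_T$ itself obeys this bound on the event that every call has error at most $\sqrt{\gamma/n}$.*

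**Remark 1.** The last factor in (3) arises because every call lasts at least one period. It is at most $2$ when $\gamma\ge M^2$, and it tends to $1$ as $T\to\infty$.

**Remark 2.** For $T\ge2$, apply the last sentence of the theorem with $\gamma_1+3\gamma_2\ln T$ in place of $\gamma$. There are at most $T$ calls, so the event has probability at least $1-T^{-2}$. This gives the improvement at the confidence level of CCWZ.

## 4 Lower bound

**Theorem 2.** *Suppose that $\mathcal Z=[0,1]^d$ and $T\ge1$, or that $V>0$ and $T$ is sufficiently large. For every policy there are an $f\in\Sigma_d(k,M)$ and a $(\gamma_1,\gamma_2)$-consistent oracle such that*
$$\mathbb ER_T\ge c\,\mathcal R_T(\kappa,V).$$
*The maximizers of $f$ lie in $\mathcal Z$, at $\ell_\infty$-distance at least $\delta_0(\mathcal Z)>0$ from its boundary. For the cube, $\delta_0=1/8$.*

Since $\kappa^k=d^{\max\{1,k/2\}}$, Theorems 1 and 2 together give the minimax regret stated in the abstract.

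## 5 Application to operations management

Consider joint pricing and inventory control of $d$ products with censored demand. Rescale the price box to $[0,1]^d$. Let $G(p)$ be the expected profit at prices $p$ under the best inventory levels.

CCWZ (Lemma 5, adapted from Chen et al. 2024) provide a comparison oracle for $G$. Under the regularity conditions of that lemma, a call has error $O(d\sqrt{\ln(dT)/n})$ with probability $1-\tilde O(T^{-2})$.

**Corollary 1.** *Let $G\in\Sigma_d(k,M)$ with $k\ge2$. With this oracle and with probability $1-\tilde O(T^{-1})$, the regret of Algorithm 1, measured in $G$, is*
$$O\Big(d^{k/2}\,T^{\frac{k+d}{2k+d}}\,(\ln dT)^{\frac k{2k+d}}\Big).$$
*The hidden constant depends on $k$, $M$ and the constant in the oracle's error bound.*

To see this, apply the last sentence of Theorem 1 with $\gamma=\max\{M^2,O(d^2\ln dT)\}$, and note that $d^{2k/(2k+d)}\le C$.

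## 6 Conclusion and future directions

We have determined the minimax regret of smooth bandit optimization with batch comparisons up to a factor depending only on the order of smoothness. Two questions remain.

**Short horizons on general domains.** For a general convex body, the factor $d^{k/2}$ is proved only for large $T$. For other horizons we prove $d^k$, and we do not know whether the boundary can force this larger factor.

**Dependence on $k$ and computation.** Our constants pass through $k+1$ rounds of quantifier elimination and may grow very quickly with $k$. It would be useful to find simpler designs with the same dependence on $d$.

---

# Supplementary material: proofs

## EC.1 Proofs of results in Section 3

We use the following *spanner fact* three times. Take an $N$-dimensional space of bounded functions on a set $A$. Choose points $x_1,\dots,x_N\in A$ at which the determinant of a basis has at least half of its supremal modulus. By Cramer's rule, evaluation at any $x\in A$ is a linear combination of the evaluations at the $x_i$, with coefficients in $[-2,2]$. If $A$ is compact and the functions are continuous, we maximize the determinant and obtain coefficients in $[-1,1]$.

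### EC.1.1 Proof of Lemma 1

Split the cube into $d^d$ closed cubes of $\ell_1$-diameter $r$. Let $A'$ be a nonempty intersection of $A$ with one of them. The polynomials of degree at most $(k-1)d$, restricted to $A'$, form a space of dimension $N\le\binom{kd}{d}\le(ek)^d$. Let $D'\subseteq A'$ be a spanner for this space.

If $\deg q<k$, then $\sup_{A'}|q^d|\le N\max_{D'}|q^d|$, so $\sup_{A'}|q|\le ek\max_{D'}|q|$. Take $q$ to be the Taylor polynomial of $u$ at a point of $A'$. By (1),
$$\sup_{A'}|u|\le ek\max_{D'}|u|+(ek+1)|u|_kr^k.$$
The union of the sets $D'$ is the required design. ∎

### EC.1.2 Proof of Lemma 2

Throughout this subsection $k\ge2$, and $n$ denotes a dimension.

**Standard facts.** We use the Tarski–Seidenberg theorem and the following results (see Bochnak et al. 1998, Chapters 2, 9 and 11).

- Semialgebraic maps do not increase dimension.
- A semialgebraic subset of $\mathbb R^n$ that meets every line of some fixed direction in a finite set has dimension less than $n$.
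- A semialgebraic set of dimension at most $n$ is locally an $n$-dimensional $C^1$ manifold outside a subset of dimension less than $n$.
- A semialgebraic set has the same dimension as its Zariski closure. Hence, by Noether normalization, a set of dimension at most $n$ in $\mathbb R^d$ has finite fibers over the first $n$ coordinates after a linear change of coordinates.
- (Milnor–Thom.) A real algebraic set in $\mathbb R^p$ defined by equations of degree at most $s$ has at most $s(2s-1)^{p-1}$ connected components.

A strict sign condition on $P$ can be written as $Pt^2=\pm1$ with a new variable $t$. So a subset of $\mathbb R^p$, $p\le d$, described by *boundedly many* polynomials of bounded degree has at most $C^d$ components. Sets of negative dimension are empty by convention.

We need three consequences that are uniform in $d$.

**(T1) Elimination.** *The projection of a tame set along one coordinate is tame.*

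Let $P_1(z,y),\dots,P_s(z,y)$ describe the set, with $y\in\mathbb R$. Every sign vector on the line over $z$ occurs near $-\infty$, at a real root of some $P_a(z,\cdot)\not\equiv0$, or immediately to the right of such a root. The existence of such a test position, and the sign of $P_b$ there, are first-order properties of the boundedly many coefficients of $P_a(z,\cdot)$ and $P_b(z,\cdot)$. By Tarski–Seidenberg, they are decided by boundedly many polynomials of bounded degree in those coefficients, and hence in $z$. So $Cs^2$ polynomials describe the projection.

It follows that tameness is preserved by definitions that use boundedly many nested real quantifiers, together with unions and intersections of few sets.

**(T2) Choice.** *A tame subset of $\mathbb R^n\times[0,R]^N$, with $N$ bounded and $R$ arbitrary, contains the tame graph of a function defined on its projection to $\mathbb R^n$.*

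For $N=1$, choose the midpoint of the leftmost component of each fiber and apply (T1). For larger $N$, choose one coordinate at a time.

**(T3) Sheets.** *Let $j\le k+1$. A tame subset of $\mathbb R^n\times\mathbb R^j$ with finite fibers over $\mathbb R^n$ is covered by few sheets. A sheet is a set of the form*
$$\{(z,y):\ \text{for each }a\le j,\ F_a(z,\cdot)\not\equiv0\text{ and }y_a\text{ is its }i_a\text{-th smallest real root}\},$$
*where each $F_a$ is irreducible, of bounded degree, and of positive degree in $y_a$.*

The projection of the set to $(z,y_a)$ is tame and has finite fibers. Each of its points is a zero of a describing polynomial that does not vanish identically over $z$, since otherwise the fiber would contain an interval. Take an irreducible factor that vanishes at the point. There are few choices of $(F_a,i_a)_{a\le j}$, which proves the claim.

A sheet is a graph, so it has dimension at most $n$. By Tarski–Seidenberg applied to the coefficients of the $F_a(z,\cdot)$, it is described by boundedly many polynomials of bounded degree.

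**Lemma EC.1.** *Let $g$ be holomorphic on $\{|t|<4\}$. Suppose that $F(t,g(t))\equiv0$ for a nonzero polynomial $F$ of bounded degree. Then $\sup_{[-1,1]}|g''|\le C\sup_{[-1,1]}|g|$.*

*Proof.* Suppose not. Then there are pairs $(g_s,F_s)$ with $\sup_{[-1,1]}|g_s|=1$ and $\sup_{[-1,1]}|g_s''|\to\infty$. After normalizing and passing to a subsequence, $F_s\to F\ne0$.

Choose a compact connected set $\Gamma\subset\{|t|<4\}$ that avoids the zeros of the leading coefficient of $F(t,\cdot)$, contains a point of $[-1,1]$, and contains a circle $|t|=\rho$ with $\rho\in[2,3]$. For some large $R>1$, the polynomial $F$ has no zero on $\Gamma\times\{|\omega|=R\}$. The same then holds for $F_s$ when $s$ is large.

Thus $|g_s|\ne R$ on $\Gamma$, and by connectedness $|g_s|<R$ on $\Gamma$. Cauchy's estimate now bounds $g_s''$ on $[-1,1]$, a contradiction. ∎

For a cube $Q\subset\mathbb R^n$ of side $r$, let $\mathbb D(Q)\subset\mathbb C^n$ be the open polydisc of radius $2r$ about its center.

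**Lemma EC.2.** *Let $0\le j\le k$ and $n=d-j\ge1$. Let $\Phi(z)=(z,\phi(z))$ map $Q$ into $\mathcal Z$. Suppose that each component $\phi_a$ satisfies $|\partial_i\phi_a|\le2$ on $Q$ for all $i$, and extends holomorphically to $\mathbb D(Q)$. Suppose also that $F_a(z,\phi_a(z))=0$, where $F_a$ has bounded degree and its leading coefficient in the last variable has no zero on $\mathbb D(Q)$.*

*Then the image under $\Phi$ of the grid on $Q$ with $J=\lceil C\sqrt d\rceil$ intervals per side is an $r$-design for $\Phi(Q)$.*

*Proof.* Put $U=u\circ\Phi$ and $H=\max_Q|U|$. Take an axis-parallel segment across $Q$, written as $z(t)=z_0+\frac r2te_i$ for $t\in[-1,1]$. Let $\chi(t)=\Phi(z(t))$.

Only $j+1$ coordinates of $\chi$ vary, so $\|\chi'\|_1\le Cr$. Lemma EC.1, applied to each $\phi_a(z(t))-\phi_a(z_0)$, gives $\|\chi''\|_1\le Cr$. Let $q$ be the Taylor polynomial of $u$ at $\chi(0)$. By (1) and the chain rule, the function $(u-q)\circ\chi$ and its second derivative are at most $C|u|_kr^k$ in modulus.

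Next write $q(\chi(t))=\tilde q(t,\phi(z(t)))$, where $\tilde q$ has degree less than $k$. Form the product of $\omega-\tilde q(t,y_1,\dots,y_j)$ over all tuples of roots $y_a$ of the polynomials $F_a(z(t),\cdot)$. It is symmetric in each group of roots. After multiplication by bounded powers of the leading coefficients, it is therefore a nonzero polynomial in $(t,\omega)$ of bounded degree. So Lemma EC.1 applies to $q\circ\chi$.

Adding the two estimates gives
$$r^2|\partial_i^2U|\le C_0\,(H+|u|_kr^k)\qquad\text{on }Q,\text{ for every }i,$$
where $C_0$ depends only on $k$.

Now start at a maximizer of $|U|$. Move one coordinate at a time to whichever adjacent grid value gives the larger $|U|$. By the error bound for linear interpolation, each move decreases $|U|$ by at most $\frac18(r/J)^2\sup|\partial_i^2U|$. Hence
$$H\le\max_{\rm grid}|U|+\frac{C_0d}{8J^2}\,(H+|u|_kr^k).$$
If $J^2\ge C_0d/4$, this gives $H\le2\max_{\rm grid}|U|+|u|_kr^k$. ∎

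The case $j=0$ proves part 1 of Lemma 2. The next lemma is the main step toward part 2.

**Lemma EC.3.** *Let $0\le j\le k$ and $r>0$. Let $W\subseteq\mathcal Z$ be tame with $\dim W\le n=d-j$. Then there are a tame set $W'\subseteq W$ with $\dim W'<n$ and a finite set $D\subseteq W$ with the following properties. Every axis-parallel cube of side $r$ contains at most $(C\sqrt d)^d$ points of $D$. For all $x\in W$ and $u\in\mathcal C^k(\mathcal X)$,*
$$|u(x)|\le C\Big(\sup\{|u(x')|:x'\in D\cup W',\ \|x'-x\|_1\le Cdr\}+|u|_kr^k\Big).\tag{4}$$

*Proof.* If $n\le0$, then $d\le k$ and $W$ has boundedly many points, so we take $D=W$ and $W'=\emptyset$.

Assume $n\ge1$. We build $W'$ as a union of few tame sets of dimension less than $n$. Inequality (4) is trivial at points of $W'$.

*Step 1: graphs with bounded slopes.* For a set $I$ of $n$ coordinates, write $x=(z,y)$ with $z=x_I$. There are few such sets $I$. Let $W_I$ consist of the points $x\in W$ with the following property: for each $i\in I$, all points $(z+te_i,y')\in W$ sufficiently close to $x$ satisfy $\|y'-y\|_\infty\le2|t|$.

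For each $i$ this condition uses $j+2$ quantified variables, so $W_I$ is tame by (T1). Taking $t=0$ shows that its fibers over $z$ are discrete, and hence finite.

Suppose $W$ is an $n$-dimensional manifold near $x$. Choose $I$ to maximize the modulus of the corresponding minor of a basis of the tangent space. Then $W$ is locally a graph over $z$, and Cramer's rule gives $|\partial y_a/\partial z_i|\le1$ at $x$. So $x\in W_I$. Therefore $W\setminus\bigcup_IW_I$ has dimension less than $n$, and we put it into $W'$.

By (T3), the rest of $W$ is a union of few pieces, each the intersection of some $W_I$ with a sheet. Since $(2d)^C\le C'^{\,d}$, it suffices to treat one piece. Write it as $\Phi(\Omega)$, where $\Phi(z)=(z,\phi(z))$ and $\Omega\subset\mathbb R^n$ is tame.

Let $\mathcal P$ be the family consisting of

- the nonzero polynomials that describe $\Omega$,
- the leading coefficients of the $F_a(z,\cdot)$, and
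- the discriminants of the $F_a(z,\cdot)$, which are nonzero polynomials by irreducibility.

These are few polynomials, with degrees at most some bounded integer $s\ge1$. Let $\Omega^\circ$ be the set of points of $\Omega$ at which no member of $\mathcal P$ vanishes. Put $\Phi(\Omega\setminus\Omega^\circ)$ into $W'$.

The set $\Omega^\circ$ is open. On it the roots of each $F_a(z,\cdot)$ are simple and their number is constant, so $\phi$ is analytic there. The definition of $W_I$ gives $|\partial_i\phi_a|\le2$ on $\Omega^\circ$.

*Step 2: clean cubes.* Call a cube $Q$ of the lattice $r\mathbb Z^n$ *clean* if no member of $\mathcal P$ vanishes on $\mathbb D(Q)$. A clean cube that meets $\Omega$ lies in $\Omega^\circ$, because all the relevant signs are constant on it.

Over the simply connected set $\mathbb D(Q)$, the roots of $F_a(z,\cdot)$ form holomorphic branches, and one of them extends $\phi_a$. So Lemma EC.2 applies. We put the resulting designs into $D$.

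These points project injectively into $(r/J)\mathbb Z^n$, so a cube of side $r$ contains at most $(J+1)^n$ of them. The set $\Phi(Q)$ has $\ell_1$-diameter at most $(1+2j)dr$. Hence (4) holds on $\Phi(Q)$.

*Step 3: the remaining points are near a hypersurface along a sparse direction.* Let $\mathcal V=\{v\in\mathbb Z^n:1\le\|v\|_1\le s\}$, a set of few directions. Suppose $z\in\Omega^\circ$ lies in no clean cube. Then some $P\in\mathcal P$ has a complex zero $\zeta$ with $\|\zeta-z\|_\infty\le3r$.

We claim that, for a suitable $\Lambda=\lceil Cd\rceil$ and some $v\in\mathcal V$, the polynomial $t\mapsto P(z+tv)$ has a complex root with $|t|<\Lambda r$. Suppose not. Factoring these univariate polynomials shows that $\tilde P(w)=P(z+\Lambda rw)/P(z)$ satisfies $|\tilde P|\le2^s$ on $\mathcal V\cup\{0\}$.

Each monomial of $\tilde P$ involves at most $s$ variables. Setting the other variables to zero leaves a polynomial of degree at most $s$ in at most $s$ variables. Such a polynomial is determined by its values at the integer points of $\ell_1$-norm at most $s$. So all coefficients of $\tilde P$ are bounded by a constant $C'$ that depends only on $s$, and
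$$|\tilde P(w)-1|\le C'\sum_{i=1}^s\|w\|_1^i\qquad(w\in\mathbb C^n).$$
At $w=(\zeta-z)/(\Lambda r)$ the left side equals $1$, while $\|w\|_1\le3d/\Lambda$. This is impossible when $\Lambda/d$ is a large enough constant, which proves the claim.

Let $Y_v$ be the set of $b\in\mathbb R^n$ such that, for some $P\in\mathcal P$, the polynomial $t\mapsto P(b+tv)$ is nonzero and has a root with real part $0$. This set is tame, and $Y_{-v}=Y_v$. It meets each line of direction $v$ in a finite set, so $\dim Y_v<n$. Put every $\Phi(\Omega\cap Y_v)$ into $W'$.

For each remaining $z$, take $v$ from the claim, and let $b$ be a nearest point of $Y_v$ on the line $z+\mathbb Rv$. After changing the sign of $v$ if necessary, $z=b+tv$ with $0<t<\Lambda r$.

No member of $\mathcal P$ vanishes identically on this line, because $z\in\Omega^\circ$. A zero on $b+(0,t]v$ would therefore be a point of $Y_v$ nearer to $z$ than $b$. Hence $b+(0,t]v\subseteq\Omega^\circ$.

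*Step 4: replacing each arc by boundedly many points.* For $v\in\mathcal V$, $p\in\{0,\dots,\Lambda-1\}$ and $b\in Y_v$, define the interval
$$\mathcal I_{v,p}(b)=\{t\in(pr,(p+1)r]:\ b+(0,t]v\subseteq\Omega^\circ\}.$$
By Step 3, the arcs $\Phi(b+\mathcal I_{v,p}(b)v)$ cover all points not yet treated. Each arc has $\ell_1$-diameter at most $(1+2j)sr$.

Let $N$ be the dimension of the space of polynomials of degree less than $k$ in $j+1$ variables. This number is bounded. If $\mathcal I_{v,p}(b)$ is nonempty, the spanner fact gives points $t_1,\dots,t_N$ in it, possibly repeated, such that every such polynomial $\tilde q$ satisfies
$$|\tilde q(t,\phi(b+tv))|\le2N\max_i|\tilde q(t_i,\phi(b+t_iv))|\qquad\text{for all }t\in\mathcal I_{v,p}(b).$$

This condition on $(b,t_1,\dots,t_N)$ uses boundedly many quantified variables. By (T1) and (T2), we can choose the $t_i=t_i(b)$ as functions with tame graphs. For each of the few triples $(v,p,i)$, the points $\Phi(b+t_i(b)v)$ form a tame subset of $W$ of dimension at most $\dim Y_v<n$. Put these sets into $W'$.

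Finally, let $x$ lie on one of the arcs. Along that arc, the Taylor polynomial of $u$ at $x$ has the form $\tilde q(t,\phi(b+tv))$. The last display and (1) give
$$|u(x)|\le2N\max_i|u(\Phi(b+t_i(b)v))|+C|u|_kr^k.$$
This proves (4). ∎

**Lemma EC.4.** *Let $E\subset\mathbb R^d$ be a tame set of dimension at most $n=d-k-1$, contained in a cube $B$ of side $R\ge r$. Then $E$ is covered by at most $C^d(R/r)^n$ axis-parallel cubes of side $r$.*

*Proof.* We may assume $n\ge0$. Linear changes of coordinates preserve tameness. By Noether normalization and (T3), $E$ is therefore covered by few sets $G$, each of dimension at most $n$ and described by boundedly many polynomials of bounded degree. It suffices to cover $G\cap B$ for one such $G$.

The projection of $G$ to any $n+1$ coordinates has measure zero. So we can translate the lattice $r\mathbb Z^d$ in such a way that $G$ meets no lattice face of codimension greater than $n$.

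For each lattice cube that meets $G\cap B$, choose a face $F$ of least dimension that meets $G$, allowing the cube itself as a face. The relative boundary of $F$ misses $G$. Hence some component of $G\cap\mathrm{aff}(F)$ lies in the relative interior of $F$. This component determines $F$, and $F$ belongs to at most $2^d$ cubes.

The number of flats $\mathrm{aff}(F)$ that can occur is at most
$$\sum_{p\le n}\binom dp(R/r+3)^p\le2^d(4R/r)^n.$$
By Milnor–Thom, each flat contains at most $C^d$ components. Multiplying these counts proves the lemma. ∎

**Proof of Lemma 2, part 2.** Let $r=2^{-\ell}$. Apply Lemma EC.3 for $j=0,1,\dots,k$, starting from $S$ and each time replacing $W$ by $W'$. Let $E\subseteq S$ be the last set obtained, so that $\dim E\le d-k-1$. Let $D\subseteq S$ be the union of the $k+1$ finite sets. Composing the inequalities shows that (4) holds for all $x\in S$, with $E$ in place of $W'$ and a larger constant $C$.

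An $\ell_1$-ball of radius $Cdr$ has volume $(2Cdr)^d/d!\le(2eCr)^d$. So only $C'^{\,d}$ dyadic cubes of side $r$ lie within $\ell_1$-distance $Cdr$ of any given cube of side $r$. By Lemma EC.4, at most $C^d2^{(d-k-1)(\ell-i)}$ cubes $Q$ lie within that distance of $E$.

For every other $Q$, the points of $D$ within distance $Cdr$ of $Q$ form an $r$-design for $S\cap Q$. By the same volume count, there are at most $(C\sqrt d)^d$ such points. ∎

### EC.1.3 Proof of Lemma 3

**The simple construction.** Take $D_Q\subseteq A_Q$ from Lemma 1. Give weight $(Cd)^d$ to each depth-$\ell$ cube that meets $\mathcal Z$, and weight zero to all other cubes. This proves (2) and part 1.

The boundary of $\mathcal Z$ is a compact null set. So if $V>0$ and $\ell$ is large, at most $2V2^{\ell d}$ cubes of depth $\ell$ meet $\mathcal Z$. This proves part 2 for $k=1$.

For $k\ge2$, in the cases covered by part 2, we use the following construction instead. Part 1 then follows from part 2.

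**Tame envelopes.** Let $B\subseteq\mathcal Z$ be a cube with $A_B\ne\emptyset$. Let $\varphi(x)\in\mathbb R^\nu$ list the monomials of degree less than $k$. Let $x_1,\dots,x_N\in A_B$, with $N\le\nu$, be a spanner for these monomials on $A_B$. Define
$$S_B=\Big\{x\in B:\ \varphi(x)\in\sum_{i}[-1,1]\,\varphi(x_i)\Big\}\supseteq A_B.$$
The parallelepiped in this formula is cut out by at most $2\nu$ affine inequalities, so $S_B$ is tame.

By (1), the Taylor polynomial of $\Delta$ at a point of $B$ has error at most $d^k\varepsilon_B$ on $B$. Hence
$$\max_{S_B}\Delta\le\nu\bar\Delta_B+(\nu+1)d^k\varepsilon_B\le C^d(\bar\Delta_B+\varepsilon_B).\tag{5}$$
If $B=\mathcal Z=[0,1]^d$, we take $S_B=B$ instead. The final bound in (5) still holds, because $\Delta\le2\varepsilon_0$.

**The unit cube.** Charge each depth-$\ell$ cube $Q$ with $A_Q\ne\emptyset$ to its deepest ancestor $B$ such that $Q$ is not exceptional for $S_B$. Such an ancestor exists, by part 1 of Lemma 2 applied to the root. Let $D_Q\subseteq S_B$ be the corresponding design. It is a design for $A_Q$, since $A_Q\subseteq S_B\cap Q$.

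A cube charged to an ancestor $B$ of depth $i<\ell$ is exceptional for the envelope of one of the $2^d$ children of $B$. By Lemma 2, at most $C^d2^{(d-k-1)(\ell-i)}$ cubes are charged to $B$. The same bound holds trivially for $i=\ell$.

In view of (5), both (2) and $\sum_Q|D_Q|\le N_\ell$ hold with
$$w_B=(C\sqrt d)^d\,2^{(d-k-1)(\ell-i)}\qquad\text{for }B\subseteq\mathcal Z\text{ of depth }i.$$
At most $V2^{id}$ cubes of depth $i$ lie in $\mathcal Z$, and $\varepsilon_B/\varepsilon_\ell=2^{k(\ell-i)}$. So depth $i$ contributes at most
$$V(C\sqrt d\,2^\ell)^d\,2^{-(\ell-i)}\tag{6}$$
to $N_\ell$. Summing over $i$ proves part 2 for the unit cube.

**General $\mathcal Z$.** Let $s=\lceil d\log_2d\rceil$ and $\ell\ge s$. Consider first the cubes $Q$ whose ancestor of depth $\ell-s$ lies in $\mathcal Z$. Use the same charging rule and the same weights, restricted to depths $\ell-s,\dots,\ell$.

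If $Q$ is exceptional at all of these depths, take $D_Q\subseteq A_Q$ from Lemma 1 and charge $Q$ to its ancestor of depth $\ell-s$. Lemma 2 bounds the number of such cubes. It therefore suffices to multiply the weights at depth $\ell-s$ by $C^dd^{d/2}\le C^d2^s$. The factor $2^{-s}$ in (6) pays for this.

For all other cubes $Q$ that meet $\mathcal Z$, use Lemma 1 and add $(Cd)^d$ to $w_Q$. These cubes lie within $\ell_\infty$-distance $2^{s-\ell}$ of the boundary of $\mathcal Z$. Their number is therefore $o(2^{\ell d})$ as $\ell\to\infty$, and for large $\ell$ they add at most $V2^{\ell d}$ to $N_\ell$.

In every construction, each depth-$\ell$ cube that meets $\mathcal Z$ has weight at least $1$. So $N_\ell$ is at least the number of such cubes. ∎

### EC.1.4 Proof of Lemma 4

**One cube.** Say that a cube $Q$ of depth $\ell$ *fails* if one of its calls in Step 1 has error greater than $\varepsilon_\ell/2$. Given the history before phase $\ell$, this has probability at most $\delta_\ell$.

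Suppose $A_Q\ne\emptyset$ and $Q$ does not fail. Then $g=f(a_\ell)-f=\Delta-\Delta(a_\ell)$ satisfies the constraints in Step 2. So $|g_Q-g|\le2\varepsilon_\ell$ on $D_Q$, and $|g_Q-g|_k\le2M$. Definition 2 gives $|g_Q-g|\le4K\varepsilon_\ell$ on $A_Q$. Since $g(x^*)\le0$, it follows that:

- (i) if $x^*\in A_Q$, then $x^*$ survives the pruning, and the nominee of $Q$ has gap at most $8K\varepsilon_\ell$;
- (ii) every child $Q'$ of $Q$ satisfies $\bar\Delta_{Q'}\le\Delta(a_\ell)+8K\varepsilon_\ell$.

By the choice of $\delta_s$,
$$\sum_{s\le L}\delta_s\varepsilon_s^2=\varepsilon_{L+1}^2\sum_{s\le L}2^{-(L+1-s)}\le\varepsilon_{L+1}^2.\tag{7}$$

**The tournament.** Let $\xi_\ell\ge0$ be the value of the best entrant minus $f(a_{\ell+1})$. The winner of a match is worse than the loser by at most the error of that call. Follow the bracket from the slot of the best entrant to the final. Then $\xi_\ell$ is at most the sum of the absolute errors along this path.

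The error in round $t$ has conditional $L^2$ norm at most $\varepsilon_\ell/t^2$. By Minkowski's inequality,
$$\mathbb E[\xi_\ell^2\mid\text{history before the tournament}]\le4\varepsilon_\ell^2.$$
Since $a_\ell$ is an entrant, we always have $\Delta(a_{\ell+1})\le\Delta(a_\ell)+\xi_\ell$.

**The anchor.** Fix a nested sequence of cubes that contain $x^*$, one of each depth. Let $\sigma$ be the first phase before $\ell$ in which the cube of this sequence fails, and let $\sigma=\ell$ if there is none. By (i), or by $\Delta\le2\varepsilon_0$ when $\sigma=0$,
$$\Delta(a_\ell)\le C\varepsilon_\sigma+\sum_{t=\max\{\sigma-1,0\}}^{\ell-1}\xi_t.$$

Let $s<\ell$. Then $\Pr[\sigma=s]\le\delta_s$. Conditioning in chronological order also gives $\mathbb E[\xi_t^2\mathbf 1\{\sigma=s\}]\le4\delta_s\varepsilon_t^2$, both for $t=s-1$ and for $t\ge s$. By Minkowski's inequality,
$$\mathbb E[\Delta(a_\ell)^2\mathbf 1\{\sigma=s\}]\le C\delta_s\varepsilon_s^2.$$
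The event $\sigma=\ell$ contributes at most $C\varepsilon_\ell^2$. Summing over $s$ and using (7) proves the first claim.

**The active sets.** Let $B$ have depth $i$. Now let $\sigma$ be the first phase before $i$ in which an ancestor of $B$ fails, and let $\sigma=i$ if there is none.

If $\sigma=0$, then $\bar\Delta_B\le2\varepsilon_0$. If $\sigma=s\ge1$, then nestedness and (ii) give
$$\bar\Delta_B\le\Delta(a_{s-1})+8K\varepsilon_{s-1}.$$
The right side is determined before phase $s$. Using the first claim and then (7),
$$\mathbb E\bar\Delta_B^2\le C\varepsilon_i^2+C\sum_{s<i}\delta_s\varepsilon_s^2\le C\varepsilon_i^2.\qquad∎$$

### EC.1.5 Proof of Theorem 1

**Comparisons.** By Lemmas 3 and 4, Step 1 of phase $\ell$ has expected regret at most
$$n_\ell\Big(\sum_Bw_B(\mathbb E\bar\Delta_B+\varepsilon_B)+N_\ell\,\mathbb E\Delta(a_\ell)\Big)\le Cn_\ell N_\ell\varepsilon_\ell.$$
This uses the fact that the weights are deterministic. Moreover $n_\ell\le1+C^d(L+1-\ell)\gamma/\varepsilon_\ell^2$.

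**Tournaments.** Round $t$ has at most $4N_\ell2^{-t}$ matches. Both players of a match come from a fixed block of $2^t$ slots. The nominee of $Q$ has gap at most $\bar\Delta_Q$. Bounding a maximum by the square root of a sum of squares, Lemma 4 shows that the largest gap in a block has expectation at most $C2^{t/2}\varepsilon_\ell$. So the tournament has expected regret at most
$$CN_\ell\varepsilon_\ell\sum_{t\ge1}2^{-t/2}\big(1+t^4\gamma/\varepsilon_\ell^2\big)\le CN_\ell(\varepsilon_\ell+\gamma/\varepsilon_\ell).$$

**Total.** The periods after phase $L$ cost at most $CT\varepsilon_L$ in expectation. Since $\varepsilon_L\le\varepsilon_\ell\le M$,
$$\mathbb ER_T\le CT\varepsilon_L+C^d\,(M+\gamma/\varepsilon_L)\sum_{\ell\le L}(L+1-\ell)N_\ell.$$

Let $(\lambda,\mu)$ be $(\kappa,1)$, $(\kappa,V)$ or $(d,1)$ in cases (a), (b) and (c) respectively. Lemma 3 gives
$$\mathbb ER_T\le CT\varepsilon_L+\mu\,(C_1\lambda2^L)^d\,(M+\gamma/\varepsilon_L),\tag{8}$$
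where $C_1\ge1$ depends only on $k$. In case (b), the phases $\ell<\ell_0$ add only a multiple of $L+1$ to the sum. This is less than $V2^{Ld}$ once $L$ exceeds a threshold depending on $\mathcal Z$ and $k$.

**Choice of $L$.** Put $h=(\mu\gamma/(M^2T))^{1/(2k+d)}$, so that $\mathcal R=MT\min\{1,\lambda h\}^k$.

If $C_1\lambda h>1$, any $L$ works, because $R_T\le4MT\le4C_1^k\mathcal R$.

Otherwise take $L=\lfloor\log_2(1/(C_1\lambda h))\rfloor$. In case (b), this exceeds the threshold above when $M^2T/\gamma$ is large. With $\rho=\mathcal R/T=M(\lambda h)^k$, we have $\rho\le\varepsilon_L\le(2C_1)^k\rho$ and
$$\mu(C_1\lambda2^L)^d\le\mu h^{-d}=M^2Th^{2k}/\gamma\le T\rho^2/\gamma.$$
Substituting into (8) gives $\mathbb ER_T\le CT\rho\,(1+M\rho/\gamma)$, which is (3).

**The pathwise statement.** Suppose the algorithm is run with parameters $(\gamma,0)$ and every call has error at most $\sqrt{\gamma/n}$. Then no cube fails, and $\xi_\ell\le2\varepsilon_\ell$ for all $\ell$. Facts (i) and (ii) give $\Delta(a_\ell)\le C\varepsilon_\ell$ and $\bar\Delta_B\le C\varepsilon_B$ for all $\ell$ and $B$. Every estimate above then holds without expectations. ∎

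## EC.2 Proof of Theorem 2

Let $h=(V\gamma/(M^2T))^{1/(2k+d)}$ and $r=c_0\min\{1,\kappa h\}$. The constant $c_0\le1/96$ depends only on $k$ and is chosen below.

**Objectives.** Let $\|\cdot\|$ be the $\ell_1$ norm if $k=1$, and the $\ell_2$ norm if $k\ge2$. In both cases a ball of radius $r$ has volume at most $(6r/\kappa)^d$.

There is a smooth $b:\mathbb R^d\to[0,1]$ with maximum $1$, supported in the unit ball, whose partial derivatives up to order $k$ are bounded by $C$:

- For $k\ge2$, take $b(x)=\beta(\|x\|_2^2)$ with a fixed smooth cutoff $\beta$. Each partial derivative is a sum of boundedly many terms that are bounded on the unit ball.
- For $k=1$, convolve $(1-2\|x\|_1)_+$ with a smooth probability density supported in $\{\|x\|_1\le1/4\}$. Then divide by the maximum, which is at least $1/2$.

Let $f_z(x)=\varepsilon\,b((x-z)/r)$, where $\varepsilon=c_1Mr^k$. If $c_1\le1$ is small enough, then $f_z\in\Sigma_d(k,M)$.

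Choose $x_0$ and $\eta>0$ such that $x_0+[-\eta,\eta]^d\subseteq\mathcal Z$, with $\eta=1/2$ for the cube. Draw $z$ uniformly from $(x_0+\mathcal Z)/2$, which has volume $2^{-d}V$. By convexity, $z+[-\eta/2,\eta/2]^d\subseteq\mathcal Z$.

We have $r\le\eta/4$, always for the cube and for large $T$ in general. So the maximizers of $f_z$ satisfy the stated interior condition with $\delta_0=\eta/4$.

Let $U_z$ be the ball of radius $r$ about $z$. For each fixed $x$,
$$\Pr_z[x\in U_z]\le p:=(12c_0)^d\min\{1,h\}^d/V.$$
Here $p\le1/8$, again always for the cube and for large $T$ in general. By the definition of $h$,
$$pT\varepsilon^2/\gamma\le(12c_0)^d(c_0\kappa)^{2k}\le8^{-d}(c_0d)^{2k}\le1/64\tag{9}$$
for all $d$, provided $c_0$ is small enough.

**Oracles.** Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of the interaction under $f_z$ and under the zero function. Let $T_z\le T$ be the number of periods in which at least one of the two actions lies in $U_z$. We choose the oracle so that
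$$\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\big(2\varepsilon^2\,\mathbb E_0T_z/\gamma\big)^{1/2}.\tag{10}$$

*Case $\gamma_2\ge\gamma/2$.* The oracle adds independent centered Gaussian noise of variance $\gamma_2/(2n)$. It is consistent, because a standard normal variable exceeds $t$ in modulus with probability at most $e^{-t^2/2}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\varepsilon^2\mathbb E_0T_z/\gamma_2$. Pinsker's inequality then gives (10).

*Case $\gamma_1>\gamma/2$.* The oracle returns $0$ if $n\le\gamma_1/\varepsilon^2$, and the exact difference otherwise. It is consistent, because $0\le f_z\le\varepsilon$. Couple the two runs through the policy's internal randomness. They coincide unless the run under the zero function has $T_z>\gamma_1/\varepsilon^2$. By Markov's inequality, the total variation distance is at most $\min\{1,\varepsilon^2\mathbb E_0T_z/\gamma_1\}$, which implies (10).

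**Conclusion.** The average of $\mathbb E_0T_z$ over $z$ is at most $2pT$. By (10), Jensen's inequality and (9), the average of $\mathbb E_zT_z$ is at most
$$2pT+T\,(4pT\varepsilon^2/\gamma)^{1/2}\le T/2.$$
Under $f_z$, every period not counted by $T_z$ costs $2\varepsilon$, and the penalty is nonnegative. Hence for some $z$,
$$\mathbb E_zR_T\ge\varepsilon T=c_1c_0^k\,\mathcal R_T(\kappa,V).\qquad∎$$
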